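# Eigen-convergence of Gaussian graph Laplacians on sets of bounded mean curvature by heat kernel domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian graph Laplacian of $N$ random samples from a compact $d$-rectifiable set, $d\ge2$, with bounded generalized mean curvature and a sampling density bounded above and below. No reach, smoothness or stratification is assumed. For the un-normalized Laplacian with uniform or known sampling density, we prove that the low-lying eigenpairs converge whenever the bandwidth satisfies $\epsilon\to0$ and $N\epsilon^{d/2}/\log N\to\infty$. The eigenvalue lower bound holds at the smooth-manifold rate $N^{-1/(d/2+2)}$, up to a logarithm. If also the Gaussian area ratio is at most $2-\beta$ at one fixed scale, the eigenvalues converge at rate $N^{-1/(d+1)+\eta}$ for every $\eta>0$, uniformly over the class, and the eigenvectors at the square root of this rate. The exponent $1/(d+1)$ is optimal for this Laplacian in this bandwidth regime. With $2+\beta$ in place of $2-\beta$, no estimator is uniformly consistent. For an unknown Lipschitz density, the density-corrected Laplacian also converges, with eigenvalue rate $N^{-1/(d+2)+\eta}$ under the area condition.

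## 1 Introduction

Spectral embedding methods such as Diffusion Maps [14] rely on the convergence of graph Laplacian eigenpairs to those of a Laplacian on the set that carries the data. For smooth closed manifolds this convergence has been quantified in [8, 9, 13, 16, 23]. Cheng and Wu [13] obtained the eigenvalue rate $N^{-1/(d/2+2)}$, up to a logarithm, by interpolating eigenvectors with the manifold heat kernel. These analyses expand the kernel in local coordinates. Their constants depend on the curvature and, for embedded data, on the reach, and they do not apply when the set branches, pinches or touches itself.

The current work shows that, for the Gaussian kernel, the mean curvature is the only curvature that has to be controlled. Heat interpolation does not need the Gaussian kernel $K_t$ to approximate the heat kernel $H_t$. It needs only the inequality
$$H_t\le e^{\Lambda^2t/4}K_t, \tag{1}$$
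which holds on every set with mean curvature bounded by $\Lambda$, however singular. Under the assumptions of Section 1.1, we obtain the following for the un-normalized Laplacian.

- The eigenvalue lower bound (LB) holds at the rate of [13]. Its constants involve only $d$, $\Lambda$, the diameter and the bounds on the sampling density.
- Eigenvalues and eigenvectors converge on every such set, for all $\epsilon\to0$ above the connectivity scale.
- A threshold decides whether the convergence is uniform over the class. If the Gaussian area ratio stays below two, the worst-case eigenvalue error at the best such bandwidth is $N^{-1/(d+1)+o(1)}$. If the ratio may exceed two, no method is uniformly consistent.

**Notations.** Integrals are over $M$ with respect to $V$ unless indicated. $B_r(x)$ is the open Euclidean ball, and $\rho_Xf=(f(x_i))_{i=1}^N$. We set
$$\delta_N=\sqrt{\frac{\log N}{N\epsilon^{d/2}}}.$$
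Constants $C,c>0$ depend only on $d,\Lambda,R,p_{min},p_{max}$ unless stated otherwise. Throughout, $N\ge3$ and $\epsilon,\delta_N\le c$. In particular $N$ is large and $\epsilon^{-1}\le\epsilon^{-d/2}\le N$.

### 1.1 Overview of main results

#### 1.1.1 Set-up and assumptions

**Assumption 1 (Bounded mean curvature).**

(A1) $M\subset\mathbb R^D$ is compact and countably $d$-rectifiable, $d\ge2$, and $\operatorname{diam}M\le R$. The measure $V=\mathcal H^d|_M$ is finite and has support $M$. There is a vector field $\mathbf h$ with $|\mathbf h|\le\Lambda$ such that $\int\operatorname{div}_MX=-\int\mathbf h\cdot X$ for all smooth vector fields $X$ on $\mathbb R^D$.

(A2) The samples $x_1,\dots,x_N$ are i.i.d. with law $p\,dV$, where $0<p_{min}\le p\le p_{max}$.

Thus $M$ is a multiplicity-one varifold with bounded mean curvature, not necessarily connected. Examples are soap bubble clusters, complex projective varieties of pure dimension, and finite unions of closed $C^2$ submanifolds that meet in null sets. Define
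$$K_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}},\qquad G_t=e^{\Lambda^2t/4}K_t,\qquad \Theta(x,t)=\int G_t(x,y)\,dV(y).$$
We call $\Theta$ the *Gaussian area ratio* and $\mathrm{ex}=\Theta-1$ the *excess*. The next assumption is used only for two-sided rates.

**Assumption 2 (Area ratio below two).** For some $t_0,\beta\in(0,1)$, we have $\Theta(x,t_0)\le2-\beta$ for all $x\in M$.

As $t\downarrow0$, $\Theta(x,t)$ decreases to the area density of $M$ at $x$. By compactness, Assumption 2 therefore holds as soon as this density is below two everywhere. It allows triple junctions (density $3/2$) and the tetrahedral points of soap films (density about $1.82$).

The affinity matrix is $W_{ij}=K_\epsilon(x_i,x_j)$, with degrees $D_i=\sum_jW_{ij}$. The un-normalized Laplacian is
$$(L_{un}u)_i=\frac1\epsilon\sum_ja_jW_{ij}(u_i-u_j),\qquad a_j=\frac1{Np(x_j)}.$$
For uniform $p$ this is the matrix $(D-W)/(p\epsilon N)$ of [13]. The density-corrected Laplacian $\tilde L_{rw}$, which does not use $p$, is treated in Section 6. We write $\lambda_k$ for the graph eigenvalues and $\mu_k$ for those of $-\Delta$ on $M$.

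**Table 1.** Eigenvalue results for fixed $k$ and any $\eta>0$. Assumption 1 is always in force.

| Result | Further assumption | Conclusion |
|---|---|---|
| Theorem 3.1, $L_{un}$ | none | $\lambda_k\ge\mu_k-O(\epsilon+\delta_N)$ |
| Theorem 4.1, $L_{un}$ | $\epsilon,\delta_N\to0$ | $\lambda_k\to\mu_k$ |
| Theorem 5.1, $L_{un}$ | Assumption 2 | error $O(\epsilon^{1/2-\eta}+\delta_N^2)$ |
| Theorem 6.1, $\tilde L_{rw}$ | $p$ Lipschitz, $\epsilon,\delta_N\to0$ | $\lambda_k\to\mu_k$ |
| Theorem 6.1, $\tilde L_{rw}$ | $p$ Lipschitz, Assumption 2 | error $O(\epsilon^{1/2-\eta}+\delta_N)$ |

#### 1.1.2 Road-map of analysis

- Step 0 (Section 2) proves (1).
- Step 1 (Section 3) normalizes the heat interpolation mapping. This gives the LB directly, without an eigen-gap.
- Steps 2–3 (Section 4) reduce the two-sided error to the energy of the non-negative kernel $G_\epsilon-H_\epsilon$, whose mass at $x$ is exactly $\mathrm{ex}(x,\epsilon)$.
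- Step 4 (Section 5) bounds this energy under Assumption 2.

Step 4 is the main difficulty, because nothing is assumed about the singular set and eigenfunctions may have unbounded gradient. Informally, a singularity of codimension $\ell$ at which eigenfunctions have Hölder exponent $\alpha$ contributes $(\sqrt\epsilon)^{\ell-2+2\alpha}$. Below area ratio two we obtain $\alpha=1,\frac12,0$ for $\ell=1,2,3$, and each case gives $\sqrt\epsilon$. The proof applies this count separately at every point and scale. Section 7 shows that the exponent and the threshold are sharp.

### 1.2 More related works

Pointwise behavior of graph Laplacians near singularities was studied in [5]. Spectral convergence is known for spaces glued from smooth manifolds [20] and for intersecting smooth manifolds [7]. Rates for an angle-constrained graph on such unions are given in [11]. These works prescribe the form of the singularities. Aino [1] proved the rate $(\log N/N)^{1/(d+2)}$ without a reach bound, under bounds on the intrinsic geometry and an integral bound on the second fundamental form. Some of these settings allow boundaries or creases, which (A1) excludes.

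Divol [15] bounded the sampling error by $(N\epsilon^{d/2})^{-1/2}$ under a coarse Poincaré inequality, comparing with the population operator at the same bandwidth. Our main concern is the passage from that operator to $\Delta$. Measuring residuals in a negative Sobolev norm is an idea of [16], also used in [15]. The bootstrap in Section 4 follows [9, 13], and the heat kernel graph appears as an intermediate object in [23].

The identity behind (1) is the computation in Huisken's monotonicity formula [18]. Heat kernel comparisons of this type are due to Cheng, Li and Yau [12] for minimal submanifolds and to Li and Tian [19] for projective varieties. See [17, 21] for analysis on varifolds. The covering argument in Section 5 adapts the quantitative stratification of Cheeger and Naber [10], which we couple with the decay of an eigenfunction.

## 2 Preliminaries

### 2.1 Graph Laplacians and the Laplacian of $M$

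For smooth $f$ on $\mathbb R^D$, let $\bar\nabla f$ be the ambient gradient and $\nabla f$ its tangential part. By (A1),
$$\int(f\operatorname{div}_MX+\nabla f\cdot X)=-\int f\,\mathbf h\cdot X. \tag{2}$$
Hence $\nabla$ is closable in $L^2(V)$. Let $H^1$ be the domain of its closure, on which (2) still holds. Then $\int|\nabla f|^2$ is a Dirichlet form. Its generator is $\Delta$, and $Q_t=e^{t\Delta}$ preserves positivity and constants. By (2), smooth functions lie in the domain of $\Delta$, with
$$\Delta f=\operatorname{div}_M\bar\nabla f+\mathbf h\cdot\bar\nabla f. \tag{3}$$
On a smooth submanifold, $\Delta$ is the Laplace–Beltrami operator.

For a symmetric kernel $P$, define
$$L^Pf(x)=\frac1\epsilon\int P(x,y)(f(x)-f(y))\,dV(y),\qquad (L_N^Pu)_i=\frac1\epsilon\sum_{j\ne i}a_jP(x_i,x_j)(u_i-u_j).$$
Put $\langle u,v\rangle_N=\sum_ia_iu_iv_i$ and $\mathcal E^P(f,g)=\langle L^Pf,g\rangle$, and let
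$$E_N^P(u,v)=\langle L^P_Nu,v\rangle_N=\frac1{2\epsilon}\sum_{i\ne j}a_ia_jP(x_i,x_j)(u_i-u_j)(v_i-v_j).$$
A repeated argument is written once. The superscript $H$ means $P=H_\epsilon$, and $E_N$ without superscript means $P=K_\epsilon$. We set $\|v\|_1^2=E_N(v)+\|v\|_N^2$ and normalize the eigenvectors of $L_{un}$ by $\|u_k\|_N=1$.

### 2.2 Heat kernel on $M$

**Lemma 2.1.** For $x\in\mathbb R^D$, the function $\Theta(x,\cdot)$ is non-decreasing, $\Theta(x,t)\le C$ for $t\le4$, and $V(B_r(x))\le Cr^d$ for all $r$. For $x\in M$, we have $\mathrm{ex}(x,t)\ge0$, and $V(B_r(x))\ge cr^d$ for $r\le1$. Moreover, $\mathrm{ex}(x,t)\to0$ as $t\to0$ for a.e. $x\in M$.

*Proof.* By Brakke's theorem [6, §5.8], $\mathbf h$ is a.e. normal to $M$. Let $\perp$ denote the normal projection at $y$. Then (3) gives, in the variable $y$,
$$(\partial_t-\Delta)G_t(x,y)=G_t(x,y)\left(\Big|\frac{(y-x)^\perp}{2t}+\frac{\mathbf h}2\Big|^2+\frac{\Lambda^2-|\mathbf h|^2}4\right)\ge0. \tag{4}$$
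Integrating over $M$ proves monotonicity. The upper bounds follow from $V(M)\le1/p_{min}$.

A rectifiable set of finite measure has density one a.e., so $\Theta(x,0+)=1$ a.e. Continuity in $x$ then gives $\Theta\ge1$ on $M$. Finally, comparison with $G_{2t}$ gives
$$\int_{|y-x|\ge L\sqrt t}G_t(x,y)\,dV(y)\le Ce^{-L^2/8},\qquad t\le1. \tag{5}$$
Taking $L$ to be a large constant yields the lower volume bound. ∎

**Lemma 2.2 (Heat kernel domination).** $Q_t$ has a symmetric kernel with $0\le H_t\le G_t$ a.e. The operator $-\Delta$ has discrete spectrum $0=\mu_1\le\mu_2\le\cdots$ with orthonormal eigenfunctions $\psi_k$, and
$$\sum_je^{-t\mu_j}\psi_j(x)^2\le C\max(1,t^{-d/2})\quad\text{a.e.} \tag{6}$$
Moreover, $ck^{2/d}\le1+\mu_k\le Ck^{2/d}$ and $\|\psi_k\|_\infty\le C\sqrt k$.

*Proof.* For continuous $f\ge0$, let $u(t,y)=\int G_t(x,y)f(x)\,dV(x)$. This function is smooth for $t>0$. By (4) and Duhamel's formula,
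$$u(t)-Q_{t-t'}u(t')=\int_{t'}^tQ_{t-r}(\partial_r-\Delta)u(r)\,dr\ge0.$$
By Lemma 2.1 and (5), $u(t')\to f$ boundedly a.e. as $t'\to0$. Thus $0\le Q_tf\le u(t)$, which gives the kernel and its bound. In particular, $Q_t$ is Hilbert–Schmidt.

The sum in (6) equals $\int H_{t/2}(x,y)^2dV(y)$ and is non-increasing in $t$, so (6) follows. Taking $t=1/(1+\mu_k)$ gives $\|\psi_k\|_\infty^2\le C(1+\mu_k)^{d/2}$ and, after integration, $k\le C(1+\mu_k)^{d/2}$. For the upper bound on $\mu_k$, test with cutoffs on $k$ disjoint balls of radius $ck^{-1/d}$ centered in $M$. Such balls exist by Lemma 2.1, since $V(M)\ge1/p_{max}$. ∎

The bound $H_t\le G_t$, the unit mass and the semigroup identity hold almost everywhere. They therefore hold almost surely at sample points and at pairs of distinct sample points. We use this without further comment.

The next lemma gives relative concentration even for Gaussians centered off $M$.

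**Lemma 2.3.** Let $z$ lie in the convex hull of $M$ and let $t\in[\epsilon/4,\epsilon]$. Suppose $0\le g\le\bar g$, where $\bar g$ is a constant multiple of $K_t(z,\cdot)$. With probability at least $1-2N^{-40}$,
$$\Big|\sum_ja_jg(x_j)-\int g\Big|\le C\delta_N\int\bar g.$$

*Proof.* For $x\in M$ and $w=z-x$,
$$K_t(z,y)=K_t(x,y)\exp\Big(\frac{w\cdot(y-x)}{2t}-\frac{|w|^2}{4t}\Big).$$
By (3), the coordinate map has Laplacian $\mathbf h$, so $|\int H_t(x,y)(y-x)\,dV(y)|\le\Lambda t$ for a.e. $x$. Lemma 2.2 and Jensen's inequality give
$$\int K_t(z,y)\,dV(y)\ge e^{-\Lambda^2t/4-\Lambda R/2}\,e^{-|z-x|^2/4t}.$$
Hence $\sup_M\bar g\le C\epsilon^{-d/2}\int\bar g$. The variables $g(x_j)/p(x_j)$ are then bounded by $C\epsilon^{-d/2}\int\bar g$ and have variance at most $C\epsilon^{-d/2}(\int\bar g)^2$. Bernstein's inequality finishes the proof. ∎

## 3 Eigenvalue lower bound in Step 1

**Theorem 3.1 (Eigenvalue LB of $L_{un}$).** Under Assumption 1, with probability at least $1-N^{-10}$,
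$$\lambda_k\ge\mu_k\big(1-C\delta_N-C\epsilon(1+\mu_k)\big)-N^{-2}\qquad\text{for all }1\le k\le N.$$

For fixed $k$ and $\epsilon=(\log N/N)^{1/(d/2+2)}$, this is the rate of [13]. We prove the theorem after analyzing the interpolation mapping. Let $s=\epsilon/2$ and define
$$D_s(x)=\sum_ja_jH_s(x,x_j),\qquad Jv(x)=\frac1{D_s(x)}\sum_ja_jH_s(x,x_j)v_j,$$
with $Jv=0$ where $D_s=0$. This is the mapping of [13], at time $s$, divided by its value on the constant vector.

**Lemma 3.2.** There is an event $\Omega_1$ of probability at least $1-N^{-10}$ on which the following hold for all $v\in\mathbb R^N$. Here $f=Jv$ and $\hat E=E_N(v)+N^{-2}\|v\|_N^2$.

(a) $\mathcal E^H(f)\le(1+C\delta_N+C\epsilon)\hat E$.

(b) $\big|\|f\|^2-\|v\|_N^2\big|\le C\delta_N\|v\|_N^2+C\epsilon\hat E$.

(c) $\|v-\rho_XQ_sf\|_N^2\le C\epsilon\hat E$.

(d) $|\langle f,\psi_j\rangle-e^{-s\mu_j}\langle v,\rho_X\psi_j\rangle_N|\le C\delta_N\|v\|_N$ for all $j$.

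*Proof.* Put
$$\hat H(x,y)=\sum_ja_jH_s(x,x_j)H_s(x_j,y),$$
and define $\hat G$ in the same way from $G_s$. Completing the square gives
$$K_s(x,z)K_s(z,y)=K_\epsilon(x,y)\,K_{\epsilon/4}\big(\tfrac{x+y}2,z\big). \tag{7}$$
Apply Lemma 2.3 to $H_s(x,\cdot)$, to $H_s(x,\cdot)H_s(\cdot,y)$ and to $G_s(x,\cdot)G_s(\cdot,y)$. For a.e. fixed $x,y$, outside an event of probability $6N^{-40}$,
$$|D_s(x)-1|\le C\delta_N,\qquad H_\epsilon(x,y)\le\hat H(x,y)+C\delta_N\hat G(x,y). \tag{8}$$
By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-10}$ the subsets of $M$ and $M^2$ where (8) fails have measure at most $CN^{-30}$. This is the event $\Omega_1$.

All kernels here are at most $CN^2$, and $\|f\|_\infty^2\le\|v\|_\infty^2\le CN\|v\|_N^2$. The exceptional sets thus contribute at most $CN^{-27}\|v\|_N^2$ to each quadratic integral below, which the stated error terms absorb.

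Let $S(x)=\sum_ja_jH_s(x,x_j)(v_j-f(x))^2$. The two formulas for a variance give
$$D_sS=\frac12\sum_{i,j}a_ia_jH_s(\cdot,x_i)H_s(\cdot,x_j)(v_i-v_j)^2,\qquad D_sf^2+S=\sum_ja_jH_s(\cdot,x_j)v_j^2.$$
Integrate, using the semigroup identity and Lemma 2.2:
$$\int D_sS=\epsilon E_N^H(v)\le e^{\Lambda^2\epsilon/4}\epsilon E_N(v),\qquad \int D_sf^2+\int S=\|v\|_N^2.$$
Hence $\int S\le(1+C\delta_N+C\epsilon)\epsilon\hat E$. This proves (b), together with $\|f\|\le C\|v\|_N$. By Jensen's inequality the left side of (c) is at most $\int S$. Part (d) follows from (8) and the identity $\int D_sf\psi_j=e^{-s\mu_j}\langle v,\rho_X\psi_j\rangle_N$.

For (a), the variance of $f$ under $H_s(x_j,\cdot)\,dV$ is at most its mean square distance from $v_j$. Therefore
$$\frac12\iint\hat H(x,y)(f(x)-f(y))^2\le\int S.$$
Outside the exceptional set, Jensen's inequality gives $(f(x)-v_j)^2\le2\sum_ia_iG_s(x,x_i)(v_i-v_j)^2$. Also, (7) and Lemma 2.1 give $\int G_s(\cdot,x_i)G_s(\cdot,x_j)\le CW_{ij}$. Consequently
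$$\iint\hat G(x,y)(f(x)-f(y))^2\le C\sum_ja_j\int G_s(\cdot,x_j)(f-v_j)^2\le C\epsilon\hat E.$$
Combining the last two displays with (8) proves (a). ∎

*Proof of Theorem 3.1.* The operator $L^H=(I-Q_\epsilon)/\epsilon$ has eigenvalues
$$\mu_k^\epsilon=(1-e^{-\epsilon\mu_k})/\epsilon\in[\mu_ke^{-\epsilon\mu_k/2},\mu_k]. \tag{9}$$
We may assume $\lambda_k\le\mu_k$ and $\epsilon(1+\mu_k)\le c$, since otherwise the claim is trivial. For a unit vector $v\in\operatorname{span}(u_1,\dots,u_k)$, Lemma 3.2 gives
$$\|Jv\|^2\ge1-C\delta_N-C\epsilon(1+\mu_k)>0,\qquad \mathcal E^H(Jv)\le(1+C\delta_N+C\epsilon)(\lambda_k+N^{-2}).$$
So $J$ is injective on this span. The min-max principle for $L^H$ and (9) give the result. ∎

We record one more consequence. On $\Omega_1$, for every $m$ and every $w$ with $\|w\|_N=1$,
$$E_N(w)\ge\mu_{m+1}\Big(1-\sum_{j\le m}\langle w,\rho_X\psi_j\rangle_N^2\Big)-C_m(\delta_N+\epsilon). \tag{10}$$
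Indeed, we may assume $E_N(w)\le\mu_{m+1}$. Then apply Lemma 3.2 to the inequality $\mathcal E^H(Jw)\ge\mu^\epsilon_{m+1}(\|Jw\|^2-\sum_{j\le m}\langle Jw,\psi_j\rangle^2)$.

## 4 Steps 2–3 and eigen-convergence

**Theorem 4.1 (Eigen-convergence of $L_{un}$).** Under Assumption 1, suppose $\epsilon\to0$ and $\delta_N\to0$ as $N\to\infty$. For every fixed $k$, in probability,
$$\lambda_k\to\mu_k,\qquad \operatorname{dist}_{\|\cdot\|_N}\big(u_k,\operatorname{span}\{\rho_X\psi_j:\mu_j=\mu_k\}\big)\to0.$$

We derive this from a quantitative statement, Proposition 4.4, which is used again in Section 5.

### 4.1 Step 2: residual of a candidate eigenvector

Write $\|q\|_-^2=\sum_j\langle q,\psi_j\rangle^2/(1+\mu_j^\epsilon)$ and $[f]=f(x)-f(y)$.

**Lemma 4.2.** Let $P$ be symmetric with $0\le P\le G_\epsilon$, and suppose $\|f\|_\infty$, $\mathcal E^P(f)$ and $|\mu|$ are at most $A$.

(a) There is a random variable $Z$ with $\mathbb EZ^2\le C_A(\|L^Pf-\mu f\|_-^2+\delta_N^2)$ such that, on $\Omega_1$,
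$$|E_N^P(\rho_Xf,v)-\mu\langle\rho_Xf,v\rangle_N|\le Z\|v\|_1\qquad\text{for all }v.$$

(b) Suppose that for some $T\ge1$,
$$[f]^2\le T\epsilon\,e^{|x-y|^2/8\epsilon}\quad\text{a.e.} \tag{11}$$
Then $\operatorname{Var}E_N^P(\rho_Xf,\rho_Xg)\le CT\,\mathcal E^P(g)/N$ for every bounded $g$.

*Proof.* Hoeffding's variance formula for U-statistics and the Cauchy–Schwarz inequality give
$$\operatorname{Var}E_N^P(\rho_Xf,\rho_Xg)\le\frac C{N\epsilon^2}\int\Big(\int P[f]^2dV(y)\Big)\Big(\int P[g]^2dV(y)\Big)dV(x)+\frac C{N^2\epsilon^2}\iint P^2[f]^2[g]^2. \tag{12}$$
Under (11), we have $\int P[f]^2dV(y)\le CT\epsilon$ and $P[f]^2\le CT\epsilon N$. This proves (b).

For (a), let $\mathsf r=(L_N^P-\mu)\rho_Xf$ and decompose
$$v=(v-\rho_XQ_sJv)+\sum_je^{-s\mu_j}\langle Jv,\psi_j\rangle\rho_X\psi_j.$$
By Lemma 3.2(a)–(c) and Cauchy–Schwarz, $|\langle\mathsf r,v\rangle_N|\le Z\|v\|_1$ with
$$Z^2=C\epsilon\|\mathsf r\|_N^2+C\sum_jw_j\langle\mathsf r,\rho_X\psi_j\rangle_N^2,\qquad w_j=\frac{e^{-\epsilon\mu_j}}{1+\mu_j^\epsilon}.$$
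Let $q=(1-1/N)L^Pf-\mu f$, so that $\|q\|_-\le\|L^Pf-\mu f\|_-+C_A/N$. Given $x_i$, the variable $\mathsf r_i$ is an independent sum with mean $q(x_i)$. Since $1+\mu_j^\epsilon\le2/\epsilon$,
$$\epsilon\,\mathbb E\|\mathsf r\|_N^2\le\epsilon\|q\|^2+\frac C{N\epsilon}\iint P^2[f]^2\le2\|q\|_-^2+C_A\delta_N^2.$$

The mean of $\langle\mathsf r,\rho_X\psi_j\rangle_N$ is $\langle q,\psi_j\rangle$, so the squared means contribute at most $\|q\|_-^2$ to the sum over $j$. For the variances, (9) and (6) give
$$\sum_jw_j\psi_j^2\le\sum_j\frac{e^{-s\mu_j}\psi_j^2}{1+\mu_j}\le C\int_0^\infty e^{-t}\max\big(1,(t+s)^{-d/2}\big)dt\le C\epsilon^{1-d/2}\log N.$$
The same bound, up to a factor four, holds for $\sum_jw_j[\psi_j]^2$. Summing (12) over $g=\psi_j$ with weights $w_j$ therefore gives at most $C\delta_N^2\mathcal E^P(f)$. The terms $\mu\langle\rho_Xf,\rho_X\psi_j\rangle_N$ contribute variance at most $C_AN^{-1}\int\sum_jw_j\psi_j^2\le C_A\delta_N^2$. ∎

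### 4.2 Step 3: from residuals to eigenpairs

**Lemma 4.3.** Let $E$ be a non-negative quadratic form on a finite-dimensional inner product space. Let $(\lambda_k,u_k)$ be its normalized eigenpairs, and put $\|v\|_1^2=E(v)+\|v\|^2$. Let $0\le\nu_1\le\dots\le\nu_m\le A$, $k_{max}\le m$ and $g_0>0$. Suppose vectors $\phi_1,\dots,\phi_m$ satisfy:

(H1) $|\langle\phi_j,\phi_l\rangle-\delta_{jl}|\le a$ and $|E(\phi_j,\phi_l)-\nu_j\delta_{jl}|\le a$;

(H2) $|E(\phi_j,v)-\nu_j\langle\phi_j,v\rangle|\le b\|v\|_1$ for all $v$;

(H3) $E(w)\ge(\nu_{k_{max}}+2g_0)\|w\|^2$ for all $w\perp\phi_1,\dots,\phi_m$.

If $a+b\le c$, then for $k\le k_{max}$ and $0<g\le1$,
$$|\lambda_k-\nu_k|\le C(a+b^2),\qquad \operatorname{dist}_{\|\cdot\|_1}\big(u_k,\operatorname{span}\{\phi_j:|\nu_j-\nu_k|<g\}\big)\le C(a+b)/g.$$
Here $C,c$ depend only on $m,A,g_0$.

*Proof.* On $\Phi=\operatorname{span}\{\phi_j\}$ the form has eigenvalues $\nu_j+O(a)$. This gives the upper bound on $\lambda_k$. For $\phi\in\Phi$ and $w\perp\Phi$, (H2) and (H3) give
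$$|E(\phi,w)|\le Cb\|\phi\|\|w\|_1,\qquad E(w)-(\nu_{k_{max}}+g_0)\|w\|^2\ge c\|w\|_1^2.$$
Thus $E(\phi+w)\ge E(\phi)-Cb^2\|\phi\|^2+(\nu_{k_{max}}+g_0)\|w\|^2$, and min-max gives the lower bound.

Write $u_k=\phi+w$. Testing the eigenvalue equation with $w$ gives $E(w)-\lambda_k\|w\|^2=-E(\phi,w)$, so $\|w\|_1\le Cb$. Taking $v=u_k$ in (H2) gives $|\nu_k-\nu_j||\langle u_k,\phi_j\rangle|\le C(a+b)$. The coefficient of $\phi_j$ in $\phi$ is $\langle u_k,\phi_j\rangle+O(a)$, which completes the proof. ∎

From now on $k_{max}$ is fixed, and constants may depend on it. The geometry enters through the quantity
$$\mathcal B_\epsilon(f)=\frac1\epsilon\iint\big(G_\epsilon-H_\epsilon+\mathrm{ex}(x,\epsilon)G_\epsilon\big)[f]^2+\int\mathrm{ex}(\cdot,\epsilon).$$

**Proposition 4.4.** Under Assumption 1, there is $m\le C$ with the following property. Let $f_1,\dots,f_m\in H^1$ satisfy (11), $\|f_j\|_\infty\le1+\|\psi_j\|_\infty$ and $\|f_j-\psi_j\|_{H^1}\le\alpha$. Put
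$$\mathrm{Err}=\alpha+\epsilon+\delta_N^2+\sqrt{T/N}+\max_j\mathcal B_\epsilon(f_j).$$
If $0<\xi<1$ and $\mathrm{Err}\le c\xi$, then with probability at least $1-\xi-N^{-10}$, for all $k\le k_{max}$ and $0<g\le1$,
$$|\lambda_k-\mu_k|\le\frac{C\,\mathrm{Err}}\xi,\qquad \operatorname{dist}_{\|\cdot\|_1}\big(u_k,\operatorname{span}\{\rho_Xf_j:|\mu_j-\mu_k|<g\}\big)\le\frac Cg\sqrt{\frac{\mathrm{Err}}\xi}. \tag{13}$$

*Proof.* By Lemma 2.2, choose $m\le C$ with $\mu_{m+1}\ge\mu_{k_{max}}+3$. We check the hypotheses of Lemma 4.3 for $\phi_j=\rho_Xf_j$, $\nu_j=\mu_j$ and $g_0=1$.

First consider the heat kernel form. By (9),
$$\mathcal E^H(f_j,f_l)=\mu_j\delta_{jl}+O(\alpha+\epsilon),\qquad \|L^Hf_j-\mu_jf_j\|_-\le C(\alpha+\epsilon).$$
Also, $\langle\phi_j,\phi_l\rangle_N$ has mean $\delta_{jl}+O(\alpha)$ and variance $O(1/N)$. By Lemma 4.2, on $\Omega_1$ the form $E_N^H$ satisfies (H1) and (H2) with random $a,b$ such that $\mathbb E(a+b^2)\le C\,\mathrm{Err}$. The norm $\|v\|_1$ on the right of (H2) is that of $E_N$.

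To pass to $E_N$, let $P=|K_\epsilon-H_\epsilon|$ and $Y=\sum_jE_N^P(\phi_j)$. Since $P\le CK_\epsilon$, Cauchy–Schwarz gives
$$|(E_N-E_N^H)(\phi_j,v)|\le C\sqrt Y\|v\|_1,\qquad |(E_N-E_N^H)(\phi_j,\phi_l)|\le Y. \tag{14}$$
Since $P\le(G_\epsilon-H_\epsilon)+C\epsilon G_\epsilon$, we have $\mathbb EY\le C\,\mathrm{Err}$. Thus (H1) and (H2) hold for $E_N$, again with $\mathbb E(a+b^2)\le C\,\mathrm{Err}$.

By Markov's inequality, outside an event of probability $\xi$,
$$a+b^2+\sum_j\|\rho_X(f_j-\psi_j)\|_N^2\le C\,\mathrm{Err}/\xi.$$
Now (H3) follows from (10), and Lemma 4.3 gives (13). ∎

*Proof of Theorem 4.1.* Given $\alpha>0$, choose smooth ambient functions $f_j$ with $\|f_j-\psi_j\|_{H^1}\le\alpha$. Smooth truncation of the approximating sequences ensures the required sup bound. These functions are Lipschitz, so (11) holds with $T$ independent of $\epsilon$.

The kernel $G_\epsilon-H_\epsilon$ is non-negative and has mass $\mathrm{ex}(x,\epsilon)$. Splitting at $|x-y|=L\sqrt\epsilon$ with $L\ge1$, and using (5), gives
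$$\mathcal B_\epsilon(f_j)\le C_{f_j}\Big(L^2\int\mathrm{ex}(\cdot,\epsilon)+e^{-L^2/16}\Big).$$
By Lemma 2.1 and dominated convergence, $\mathcal B_\epsilon(f_j)\to0$. Hence $\limsup\mathrm{Err}\le\alpha$.

Apply (13) with $g$ smaller than the distance from $\mu_k$ to the other distinct eigenvalues, and note that $\mathbb E\|\rho_X(f_j-\psi_j)\|_N^2\le\alpha^2$. Letting $\alpha\to0$ and then $\xi\to0$ proves the theorem. ∎

## 5 Step 4: eigen-convergence rate below area ratio two

Assumptions 1 and 2 hold throughout this section, and constants may also depend on $D,t_0,\beta$.

**Theorem 5.1 (Eigen-convergence rate of $L_{un}$).** Fix $k_{max}$ and $0<\eta<1/2$, and put
$$\mathrm{Err}=\epsilon^{1/2-\eta}+\frac{\log N}{N\epsilon^{d/2}}.$$
If $0<\xi<1$ and $\mathrm{Err}\le c\xi$, then with probability at least $1-\xi-N^{-9}$, for all $k\le k_{max}$ and $0<g\le1$,
$$|\lambda_k-\mu_k|\le\frac{C\,\mathrm{Err}}\xi,\qquad \operatorname{dist}_{\|\cdot\|_1}\big(u_k,\operatorname{span}\{\rho_X\psi_j:|\mu_j-\mu_k|<g\}\big)\le\frac Cg\sqrt{\frac{\mathrm{Err}}\xi}.$$
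The constants depend only on $k_{max}$, $\eta$ and the parameters in the two assumptions. For $\epsilon=N^{-2/(d+1)}$, we have $\mathrm{Err}\le CN^{-1/(d+1)+\eta}$.

Let $\psi$ be in the domain of $\Delta$, with $|\psi|\le1$ and $|\Delta\psi|\le1$. For $x\in M$, define
$$\omega(x,r)=r+\sup_{L\ge1}L^{-1}\operatorname{osc}(\psi;B_{Lr}(x)),$$
where osc is the essential oscillation on $M$. This is non-decreasing in $r$, and for $0<\gamma<1$,
$$\omega(x,\gamma r)\le\gamma\,\omega(x,r)+\sup_{\gamma\le\tau\le1}\frac\gamma\tau\operatorname{osc}(\psi;B_{\tau r}(x)). \tag{15}$$

**Proposition 5.2.** For every $\eta>0$ and $0<r\le1$,
$$\int\mathrm{ex}(x,r^2)\,\omega(x,r)^2\,dV(x)\le C_\eta r^{3-\eta}.$$
If $d=2$, then also $\omega(x,r)\le C_\eta r^{1/2-\eta}$ for all $x\in M$.

The proposition and the theorem are proved at the end of the section, after three lemmas. We use the following standard facts about integral varifolds.

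**(G1) Compactness** [2; 22, §42]. A sequence with locally bounded mass and with mean curvature tending uniformly to zero has a subsequence converging to a stationary integral varifold.

**(G2) Regularity** [2; 22, §24]. Suppose that $x\in M$, that $\Lambda r$ is small, and that $V(B_r(x))$ is at most $1+c$ times the volume of a $d$-disc of radius $r$. Then $M\cap B_{cr}(x)$ is the graph of a map $F$ over the tangent plane at $x$, with $|\nabla F(z)|^2\le C|z|/r$.

**(G3) Cones** [22, §19]. A stationary integral varifold on which $(z-y)^\perp=0$ for a.e. $z$ is a cone with vertex $y$.

**(G4) Nets** [3]. A stationary integral $1$-varifold in a sphere is a finite net of geodesic arcs, balanced at its vertices.

### 5.1 Hölder continuity

**Lemma 5.3.** There is $\alpha_*>0$ such that $\omega(x,\tau r)\le C\tau^{\alpha_*}\omega(x,r)$ for $0<\tau\le1$ and $r\le\sqrt{t_0}$. In particular, $\psi$ has a continuous representative.

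*Proof.* Write $\omega=\omega(x,r)$. Let $0<\tau\le\sigma\le1/2$ and $t=\sigma^2r^2$. For a.e. $y,y'\in B_{\tau r}(x)$, Lemma 2.2 and Assumption 2 give
$$\int|H_t(y,\cdot)-H_t(y',\cdot)|\le\mathrm{ex}(y,t)+\mathrm{ex}(y',t)+\int|G_t(y,\cdot)-G_t(y',\cdot)|\le2(1-\beta)+C\tau/\sigma.$$
Let $\bar\psi$ be the midpoint of the essential range of $\psi$ on $B_r(x)$. Then $|\psi-\bar\psi|\le\omega/2$ on that ball, and $|\psi(z)-\bar\psi|\le\omega|z-x|/r$ outside it. By (5), the outside contributes at most $C\sigma\omega$ to $Q_t(\psi-\bar\psi)$ at $y$ and at $y'$. Also $|\psi-Q_t\psi|\le t\le\sigma\omega$. Hence
$$|\psi(y)-\psi(y')|\le(1-\beta+C\tau/\sigma+C\sigma)\,\omega.$$
Choose $\sigma$, and then $\tau=\tau_0$, so that this factor is at most $1-\beta/2$. With $\gamma_0=\beta\tau_0/8$, (15) gives $\omega(x,\gamma_0r)\le(1-\beta/4)\omega(x,r)$. Iteration proves the lemma. ∎

### 5.2 Harmonic functions on cones

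Set $\alpha_0=\alpha_1=1$, $\alpha_2=1/2$ and $\alpha_3=0$.

**Lemma 5.4.** Let $\mathcal C=\mathbb R^{d-\ell}\times\mathcal C_0$ be a stationary multiplicity-one cone, with $\ell\le2$ and vertex density at most $2-\beta$. Let $u$ be continuous on $\mathcal C$, with $|u(z)|\le\max(1,|z|)$. Suppose $\mathbf g\in L^2_{loc}(\mathcal C;\mathbb R^D)$ satisfies
$$\int_{\mathcal C}(u\operatorname{div}_{\mathcal C}X+\mathbf g\cdot X)=0,\qquad \int_{\mathcal C}\mathbf g\cdot\bar\nabla\varphi=0 \tag{16}$$
for all smooth compactly supported $X,\varphi$. Then $|u(z)-u(0)|\le C(d,\beta)|z|^{\alpha_\ell}$ for $|z|\le1$.

*Proof.* The cone has finitely many flat faces; for $\ell=2$ this is (G4). The first identity in (16) says that $\mathbf g$ is the weak gradient of $u$ on each face. By mollification, the second identity extends to Lipschitz $\varphi$, with the tangential gradient.

If $\ell=0$, then $u$ is harmonic on a plane. If $\ell=1$, the cone consists of at most three half-spaces. The sum of the restrictions of $u$ satisfies the Neumann condition, and their differences satisfy the Dirichlet condition. Reflection and the interior gradient estimate give the claim in both cases.

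Now let $\ell=2$. Then $\mathcal C_0$ is the cone over a net $\Gamma$ of length $|\Gamma|\le2\pi(2-\beta)$.

*The net.* Each component spans a stationary cone of density at least one, so it has length at least $2\pi$. Thus $\Gamma$ is connected. Moreover, no interior point of an edge disconnects $\Gamma$. Otherwise one side would be balanced except at a single free end. A rotation moving that end along its edge would then change the length of that side to first order, which is impossible.

*Its spectrum.* Let $(\nu_j^2,\chi_j)_{j\ge0}$, with $\nu_0=0$, be the normalized eigenpairs of $\int_\Gamma|\chi'|^2$ on continuous, edgewise $H^1$ functions. We use a rearrangement argument known for metric graphs [4]. We may assume that $\{\chi_1>0\}$ has length at most $|\Gamma|/2$. Almost every positive value of $\chi_1$ is taken at least twice, because its level set separates $\Gamma$. So the symmetric decreasing rearrangement of $\chi_1^+$ on an interval does not increase the energy. Therefore
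$$\nu_1\ge\frac{2\pi}{|\Gamma|}\ge\frac1{2-\beta}>\frac12.$$
The inequality $\|\chi\|_\infty^2\le|\Gamma|^{-1}\|\chi\|^2+2\|\chi\|\|\chi'\|$, applied on the span of $\chi_0,\dots,\chi_j$, gives $\sum_{i\le j}\chi_i^2\le|\Gamma|^{-1}+2\nu_j$. Hence $\|\chi_j\|_\infty\le C\sqrt{\nu_j}$ for $j\ge1$ and, after integration, $\nu_j\ge j/(8\pi)$.

*Separation of variables.* For $y\in\mathbb R^{d-2}$ and $\varrho\ge0$, let $u_j(y,\varrho)=\int_\Gamma u(y,\varrho\theta)\chi_j(\theta)\,d\theta$. Testing (16) with products $\varphi(y,\varrho)\chi_j(\theta)$ shows that
$$\mathcal L_ju_j:=\big(\Delta_y+\partial_\varrho^2+\varrho^{-1}\partial_\varrho-\nu_j^2\varrho^{-2}\big)u_j=0$$
weakly, and hence classically, on $U=\{|y|<2,\ 0<\varrho<2\}$. The functions $u_j$ are continuous on $\bar U$ and bounded by $C$. For $j\ge1$ they vanish at $\varrho=0$.

Take a smooth non-negative function $\zeta=\zeta_1(y)+\zeta_2(\varrho)$ that vanishes for $|y|,\varrho\le1$ and is at least one where $|y|=2$ or $\varrho=2$. For $j\ge1$, on $U$,
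$$\mathcal L_j\zeta\le C,\qquad \mathcal L_j\varrho^{1/2}=-(\nu_j^2-\tfrac14)\varrho^{-3/2}\le-c\nu_j^2.$$
The maximum principle gives $|u_j|\le C(\zeta+C\nu_j^{-2}\varrho^{1/2})$. For $|y|,\varrho\le1$, it follows that
$$\sum_{j\ge1}|u_j|\,\|\chi_j\|_\infty\le C\varrho^{1/2}\sum_{j\ge1}j^{-3/2}\le C\varrho^{1/2}.$$
Finally, $u_0(y,|z'|)$ is locally bounded, and it is harmonic on $\mathbb R^{d-2}\times(\mathbb R^2\setminus\{0\})$. The axis is removable, so $u_0$ has Lipschitz constant at most $C$ for $|y|,\varrho\le1$. This proves the lemma. ∎

### 5.3 Decay across scales

Given $\sigma\in(0,t_0]$, call $x\in M$ *conical at scale $r\le\sigma$* if $\Theta(x,r^2/\sigma)-\Theta(x,\sigma r^2)\le\sigma$.

**Lemma 5.5.** There is $C_1$ such that for every $\gamma\in(0,1/2)$ there is $\sigma\in(0,t_0]$, independent of $M$ and $\psi$, with the following property. If $x$ is conical at scale $r$, then it has a *type* $\ell\in\{0,1,2,3\}$, $\ell\le d$, such that:

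(a) all points of $B_r(x)$ that are conical at scale $r$ lie within $\gamma r$ of one affine $(d-\ell)$-plane;

(b) $\omega(x,\gamma r)\le C_1\gamma^{\alpha_\ell}\omega(x,r)$;

(c) if $\ell=0$, then $\mathrm{ex}(x,\varrho^2)\le C_1\varrho/r$ for all $\varrho\le r$.

*Proof.* Let $C_1$ exceed the constants that appear below, none of which depends on $\gamma$. Suppose the claim fails for some $\gamma$ along a sequence $M_i,\psi^{(i)},z_i,r_i$ with $r_i\le\sigma_i\to0$, where $z_i\in M_i$ is the conical point.

*The limit cone.* By Lemma 2.1 and (G1), a subsequence of $(M_i-z_i)/r_i$ converges to a stationary integral varifold $\mathcal C$. The volume bounds give local Hausdorff convergence of the supports and convergence of the Gaussian area ratios. So $\mathcal C$ has density at most $2-\beta$, and hence multiplicity one.

At any limit $y$ of rescaled conical points, the Gaussian area ratio of $\mathcal C$ is constant in $t$. By (4) with $\Lambda=0$ and by (G3), $\mathcal C$ is a cone with vertex $y$. This applies in particular to $y=0$. Composing dilations about $0$ and $y$ shows that $\mathcal C$ is invariant under translations along $\mathbb Ry$.

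Let $\mathcal S$ be the largest subspace of translation invariance, so that $\mathcal C=\mathcal S\times\mathcal C_0$. Put $\ell=\min(3,d-\dim\mathcal S)$. Every limit of conical points lies in $\mathcal S$, so (a) holds for large $i$.

*Part (c).* If $\ell=0$, then $\mathcal C$ is a plane and (G2) applies for large $i$. The area element of the graph is at most $1+C|z|/r_i$. Integrating the Gaussian over the graph, and using (5) on the rest of $M_i$, gives (c).

*Part (b).* This is trivial for $\ell=3$. For $\ell\le2$, set
$$u^{(i)}(z)=\frac{\psi^{(i)}(z_i+r_iz)-\psi^{(i)}(z_i)}{\omega(z_i,r_i)}.$$
On the rescaled set, $|u^{(i)}(z)|\le\max(1,|z|)$ and $|\Delta u^{(i)}|\le r_i$. Since $\omega(z_i+r_iz,r_i)\le(1+|z|)\omega(z_i,r_i)$, Lemma 5.3 gives locally uniform Hölder bounds. Testing the equation with $\zeta^2u^{(i)}$, for a smooth cutoff $\zeta$, gives locally uniform $L^2$ bounds on $\nabla u^{(i)}$.

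Along a subsequence, $u^{(i)}$ converges locally uniformly to a continuous function $u$ on $\mathcal C$. The vector measures $\nabla u^{(i)}dV_i$ converge weakly to $\mathbf g\,dV_{\mathcal C}$ with $\mathbf g\in L^2_{loc}$. Passing to the limit in (2) and in the equation gives (16).

By Lemma 5.4, for large $i$ we have $\operatorname{osc}(u^{(i)};B_\tau(0))\le C\tau^{\alpha_\ell}+\gamma$ for all $\tau\in[\gamma,1]$. Then (15) gives (b). All three properties hold for large $i$, a contradiction. ∎

*Proof of Proposition 5.2.* Fix $\gamma$, take $\sigma$ from Lemma 5.5, and put $r_j=\sigma\gamma^j$. In this proof $C$ does not depend on $\gamma$.

Assign to each $x\in M$ a word $(\ell_0,\dots,\ell_{n-1})$. The letter $\ell_j$ is a type of $x$ at scale $r_j$ if $x$ is conical there, and is $*$ otherwise. On $(0,t_0]$ the function $\Theta(x,\cdot)$ is monotone with values in $[1,2]$. The intervals $[\sigma r_j^2,r_j^2/\sigma]$ have overlap bounded in terms of $\sigma$ and $\gamma$. Hence a word contains at most $n_*(\gamma)$ stars, independently of $n$.

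Let $M_w$ be the set of points with word $w$, and let $n_\ell$ be the number of letters $\ell$ in $w$. Consider a ball of radius $r_j$ centered in $M_w$. By (a), its intersection with $M_w$ is covered by $C\gamma^{\ell_j-d}$ balls of radius $r_{j+1}$ centered in $M_w$. For a star, $C\gamma^{-d}$ balls suffice by Lemma 2.1. Starting from $C\sigma^{-d}$ balls of radius $r_0$, we find that $M_w$ has outer measure at most
$$C^{n+1}\gamma^{n_1+2n_2+3n_3}.$$
For $x\in M_w$, part (b) and the monotonicity of $\omega$ give
$$\omega(x,r_n)^2\le C^{n+1}\gamma^{2n_0+2n_1+n_2}. \tag{17}$$
If $n_0\ge1$, the first letter $0$ occurs at an index $j\le n-n_0$. Then (c) gives
$$\mathrm{ex}(x,r_n^2)\le C\gamma^{n_0},$$
which also holds trivially if $n_0=0$.

In the product of these three bounds, every letter other than $*$ contributes exactly $\gamma^3$. Summing over at most $5^n$ words gives
$$\int\mathrm{ex}(x,r_n^2)\,\omega(x,r_n)^2\,dV(x)\le C_2^{n+1}\gamma^{3(n-n_*)},$$
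with $C_2$ independent of $\gamma$. Choose $\gamma$ so that $C_2\le\gamma^{-\eta}$. This proves the first claim at the radii $r_n$, and monotonicity in $r$ extends it to all radii.

If $d=2$, then $n_3=0$, so (17) gives $\omega(x,r_n)^2\le C_2^{n+1}\gamma^{n-n_*}$. This proves the second claim. ∎

*Proof of Theorem 5.1.* We apply Proposition 4.4 with $f_j=\psi_j$ and $\alpha=0$. By Lemma 2.2, Proposition 5.2 applies to $\psi_j/C$ for $j\le m$.

Take $r=\sqrt\epsilon\log(1/\epsilon)$. By (5), pairs with $|x-y|\ge r$ contribute $O(\epsilon)$ to $\mathcal B_\epsilon(\psi_j)$. For the other pairs, $[\psi_j]^2\le C\omega(x,r)^2$. The kernel in $\mathcal B_\epsilon$ is non-negative with mass at most $C\,\mathrm{ex}(x,\epsilon)\le C\,\mathrm{ex}(x,r^2)$. Since also $\omega(x,r)^2\ge\epsilon$,
$$\mathcal B_\epsilon(\psi_j)\le C\epsilon+\frac C\epsilon\int\mathrm{ex}(x,r^2)\,\omega(x,r)^2\,dV(x)\le C\epsilon^{1/2-\eta}.$$

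Condition (11) holds with $T=C\epsilon^{(1-d)/2-\eta}$. For $d\ge3$ this follows from the boundedness of $\psi_j$. For $d=2$ it follows from the bound $[\psi_j]^2\le C|x-y|^{1-2\eta}$ given by Proposition 5.2. Thus
$$\sqrt{T/N}\le C\big(\epsilon^{1/2-\eta}\delta_N^2\big)^{1/2}\le C\big(\epsilon^{1/2-\eta}+\delta_N^2\big),$$
and (13) proves the theorem. ∎

## 6 Density-corrected graph Laplacian

Following [14], put
$$\tilde W_{ij}=\frac{W_{ij}}{D_iD_j},\qquad \tilde D_i=\sum_j\tilde W_{ij},\qquad \tilde L_{rw}=\frac1\epsilon(I-\tilde D^{-1}\tilde W).$$
Its eigenvectors are normalized by $u^T\tilde Du=1$.

**Theorem 6.1 (Eigen-convergence of $\tilde L_{rw}$).** Suppose Assumption 1 holds and $p$ is Lipschitz for the Euclidean distance. Then Theorem 4.1 holds for $\tilde L_{rw}$. If Assumption 2 also holds, then so does Theorem 5.1, with $\mathrm{Err}=\epsilon^{1/2-\eta}+\delta_N$ and with constants that also depend on the Lipschitz constant of $p$. For $\epsilon=N^{-2/(d+2)}$, the eigenvalue rate is $N^{-1/(d+2)+\eta}$.

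*Proof.* It suffices to prove Proposition 4.4 for $\tilde L_{rw}$, with $\zeta=\delta_N+\sqrt\epsilon$ added to $\mathrm{Err}$. Write
$$d_i=a_iD_i,\qquad \tilde W_{ij}=\frac{a_ia_jW_{ij}}{d_id_j},\qquad \tilde D_i=a_ib_i,\qquad b_i=\frac1{d_i}\sum_j\frac{a_jW_{ij}}{d_j}.$$
Condition on $x_i$ and apply Lemma 2.3 to $pK_\epsilon(x_i,\cdot)$ and to $K_\epsilon(x_i,\cdot)/\Theta(\cdot,\epsilon)$. The terms $j=i$ are $O(\delta_N^2)$. A union bound gives an event $\Omega_2$, of probability at least $1-N^{-10}$, on which $c\le d_i,b_i\le C$ for all $i$ and
$$d_i=\Theta(x_i,\epsilon)+O(\zeta),\qquad |b_i-1|\le C\Big(\mathrm{ex}(x_i,\epsilon)+\int K_\epsilon(x_i,\cdot)\,\mathrm{ex}(\cdot,\epsilon)+\zeta\Big).$$
On $\Omega_2$, the form and inner product of $\tilde L_{rw}$ are comparable to $E_N$ and $\langle\cdot,\cdot\rangle_N$.

The weights $P_{ij}=|W_{ij}/(d_id_j)-H_\epsilon(x_i,x_j)|$ satisfy $P_{ij}\le CW_{ij}$ and
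$$P_{ij}\le(G_\epsilon-H_\epsilon)(x_i,x_j)+C\big(\mathrm{ex}(x_i,\epsilon)+\mathrm{ex}(x_j,\epsilon)+\zeta\big)G_\epsilon(x_i,x_j).$$
Hence $Y=\sum_jE_N^P(\phi_j)+\sum_ia_i|b_i-1|$ satisfies $\mathbb E(Y\mathbf 1_{\Omega_2})\le C(\max_j\mathcal B_\epsilon(f_j)+\zeta)$.

The estimates (14) hold for the new form. Up to a constant, they also hold for the difference of the two inner products, with $\|v\|_N$ in place of $\|v\|_1$. This gives (H1) and (H2).

If $w$ is $\tilde D$-orthogonal to the $\phi_j$, then $|\langle w,\phi_j\rangle_N|\le C\sqrt Y\|w\|_N$. On the event given by Markov's inequality, (10) therefore yields $E_N(w)\ge\frac12\mu_{m+1}\|w\|_N^2$. Choosing $m$ larger at the outset, in terms of the comparability constants, gives (H3). ∎

## 7 Sharpness of the threshold and the exponent

### 7.1 The threshold two

**Theorem 7.1.** Let $d\ge2$ and $\beta>0$. There are values of $t_0$ and of the parameters in Assumption 1 for which the following holds. Consider the smooth closed submanifolds of $\mathbb R^{2d+1}$, not necessarily connected, that satisfy Assumption 1 with uniform $p$ and have $\Theta(\cdot,t_0)\le2+\beta$. For every $N$ and every estimator $\hat\mu$,
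$$\sup_M\mathbb P\big(|\hat\mu-\mu_2(M)|\ge1/10\big)\ge1/2.$$

*Proof.* Take two externally tangent unit circles in a plane of $\mathbb R^3$. Near the contact point they are the arcs $(x,\pm q(x),0)$, where $q(x)=1-\sqrt{1-x^2}$. Let $\zeta$ be smooth, positive on $(-1,1)$ and zero elsewhere. Let $\chi$ be smooth and equal to the sign function outside $(-1,1)$. For small $\tau$, replace the two arcs by
$$\big(x,\pm q(x),\pm\tau^2\zeta(x/\tau)\big)\qquad\text{or by}\qquad\big(x,\pm\chi(x/\tau)q(x),\pm\tau^2\zeta(x/\tau)\big).$$
Both results are smooth and embedded, with curvature bounded independently of $\tau$. The first has two components. The second is a single curve whose length tends to $4\pi$.

Take the product of each with $d-1$ unit circles. Then $\mu_2=0$ in the first case and $\mu_2\to1/4$ in the second. In balls of a fixed radius, each manifold consists of at most two graphs with bounded second derivatives. So $\Theta(\cdot,t_0)\le2+\beta$ for a small $t_0$ independent of $\tau$. The two laws of the sample are at total variation distance $O(N\tau)$. Letting $\tau\to0$ proves the claim. ∎

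### 7.2 The exponent $1/(d+1)$

**Theorem 7.2.** For each $d\ge2$ there are two sets satisfying Assumptions 1 and 2 with uniform $p$, and a constant $c>0$, with the following property. Along any sequence with $\epsilon\to0$ and $\delta_N\to0$, for all large $N$, at least one of the two sets satisfies
$$\mathbb P\Big(|\lambda_2(L_{un})-\mu_2|\ge\frac{c\,N^{-1/(d+1)}}{\log N}\Big)\ge c.$$

*Proof.* Define $\epsilon_*$ by $\sqrt{\epsilon_*}=N^{-1/(d+1)}(\log N)^{1/d}$. We treat separately the indices $N$ with $\epsilon\ge\epsilon_*$ and those with $\epsilon<\epsilon_*$.

*Case $\epsilon\ge\epsilon_*$.* Here $\delta_N^2+N^{-1/2}=o(\sqrt\epsilon)$. Let $\Gamma$ be the symmetric planar double bubble, made of two circular arcs and a segment meeting at $120^\circ$. Let $M$ be the product of $\Gamma$ with $d-1$ circles of radius $\nu^{-1/2}$, where $\nu$ is smaller than the first positive eigenvalue of $\Gamma$.

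The area density of $M$ is at most $3/2$, so both assumptions hold. With $m=2d-1$, we have $\mu_2=\dots=\mu_m=\nu<\mu_{m+1}$. The eigenfunctions $\psi_2,\dots,\psi_m$ are the first Fourier modes of the circles.

The Gaussian factorizes over the product, and the Fourier modes diagonalize it on each circle. Hence, uniformly on $M$,
$$L^{K_\epsilon}\psi_j=\nu\big(1+\mathrm{ex}(\cdot,\epsilon)\big)\psi_j+O(\epsilon),\qquad 2\le j\le m.$$
The excess depends only on the $\Gamma$ variable. Its mean $\bar e$ over $M$ tends to zero. At the junction $\Theta\ge3/2$, and $|\bar\nabla_x\Theta(x,\epsilon)|\le C/\sqrt\epsilon$, so $\bar e\ge c\sqrt\epsilon$.

For $q=(\mathrm{ex}(\cdot,\epsilon)-\bar e)\psi_j$, both $\int|q|$ and $\int q^2$ are $O(\bar e)$. Thus, for every $n\ge1$,
$$\|q\|_-^2\le C_n\bar e^2+C\bar e/\mu^\epsilon_{n+1},$$
which shows that $\|q\|_-^2=o(\bar e)$.

Apply Lemma 4.3 with $\phi_j=\rho_X\psi_j$, $\nu_1=0$ and $\nu_2=\dots=\nu_m=\nu(1+\bar e)$. Lemma 4.2 with $P=K_\epsilon$ gives $a=O_{\mathbb P}(\epsilon+N^{-1/2})$ and $b^2=o_{\mathbb P}(\bar e)$, while (10) gives (H3). Therefore
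$$\lambda_2-\mu_2=(\nu+o_{\mathbb P}(1))\,\bar e.$$
This is at least $c\sqrt{\epsilon_*}$ with probability tending to one.

*Case $\epsilon<\epsilon_*$.* Let $M$ be the product of $d$ unit circles, so that $\mu_2=1$. Put
$$\phi=\rho_X\psi_2,\qquad \mathsf r=(L_{un}-1)\phi,\qquad \varsigma^2=\frac1{N\epsilon^{d/2+1}}.$$
Here $\epsilon\varsigma^2\ge N^{-1/(d+1)}/\log N$, and hence $\epsilon+N^{-1/2}=o(\epsilon\varsigma^2)$.

Given $x_i$, the variable $\mathsf r_i$ has mean $O(\epsilon+1/N)$. Its centered part is a sum of independent terms, each bounded by $C\varsigma$, with total variance at most $C\varsigma^2$. This variance is at least $c\varsigma^2$ on the fixed set where $|\nabla\psi_2|$ exceeds half its maximum. Thus $\mathbb E\|\mathsf r\|_N^2\ge c\varsigma^2$ and $\mathbb E\|\mathsf r\|_N^4\le C\varsigma^4$. By the Paley–Zygmund inequality, $\|\mathsf r\|_N^2\ge c\varsigma^2$ with probability at least $c$.

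By Lemma 2.3, $\|L_{un}\|\le C/\epsilon$ with probability tending to one. For a small constant $\theta>0$, the vector $v=\phi-\theta\epsilon\,\mathsf r$ then satisfies $\|v\|_N\le C$ and
$$\langle(L_{un}-1)v,v\rangle_N\le\langle\mathsf r,\phi\rangle_N-\theta\epsilon\|\mathsf r\|_N^2.$$
Lemma 4.2(b) gives $\langle\mathsf r,\phi\rangle_N=O_{\mathbb P}(\epsilon+N^{-1/2})$. Also $\langle v,1\rangle_N=(1+\theta\epsilon)\langle\phi,1\rangle_N=O_{\mathbb P}(N^{-1/2})$, so subtracting the mean of $v$ changes the left side by $O_{\mathbb P}(1/N)$. The min-max principle now gives $\lambda_2\le1-c\epsilon\varsigma^2$ with probability at least $c$. ∎

## 8 Discussion

On a fixed smooth manifold of dimension $d\ge3$, the two-sided rate of [13] is faster than that of Theorem 5.1. Theorem 7.2 shows that this loss cannot be avoided for $L_{un}$ once triple junctions are allowed. We do not claim that the eigenvector rate or the rate for $\tilde L_{rw}$ is optimal, and other estimators may converge faster on the same class.

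Assumption 1 excludes boundaries and creases, where the first variation has a singular part. Extending (1) to that setting would be of interest. It is also open whether the bias $\epsilon^{1/2-\eta}$ can be improved uniformly over the smooth members of the class.
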